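\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ONSW}{\mathrm{ONSW}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\eps}{\epsilon}
\newcommand{\lowq}{\underline{q}}
\newcommand{\lowu}{\underline{u}}

\title{Minimax Regret for Fair Division with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner allocates $T$ items of $m$ types to $n$ agents, observes only a noisy
utility for each recipient, and is judged by the Nash social welfare of the
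outcome. For equally weighted agents whose values are bounded away from zero,
Yamada, Komiyama, Abe and Iwasaki obtained regret $\tilde O(n^4m^2\sqrt T)$. We
show that the minimax regret in this setting is $\Theta(\sqrt{mT/n})$, with no
logarithmic factor. Our algorithm needs neither equal weights nor a lower bound
on the values. For every profile of average values and every weight vector with
no weight above $1/2$, the coefficient of $\sqrt T$ in its regret bound is
optimal up to an absolute constant. When values may be arbitrarily small, the
minimax regret is $\Theta(m^{1/n}T^{1-1/n})$ for each fixed number of equally
weighted agents. We also prove a bound of $O(\sqrt{mT\log T/n})$ for the DA-UCB
algorithm, whose analysis Yamada et al.\ left open.
\end{abstract}

\section{Introduction}

In online fair division, items arrive one at a time and each must be given to an
agent at once. A standard objective is the \emph{Nash social welfare} (NSW), the
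geometric mean of the agents' total utilities. It rewards efficiency, yet it
vanishes if a single agent receives nothing. When the agents' values are
revealed before each decision, NSW can be maximized asymptotically by a sequence
of auctions derived from \emph{dual averaging} (DA)
\citep{xiao2009,gao2021}.

\citet{yamada2023} introduced the version in which values are unknown and must
be learned from the utilities of the recipients. Their main result (Theorem~3
there) assumes that every agent values every type of item at least $l>0$. It
bounds the regret of a restarting algorithm, RDA-UCB, by
$\tilde O(\mathrm{poly}(n,m)\sqrt T)$, and their proof gives the polynomial
$n^4m^2$ for equal weights. They conjectured that this dependence on $n$ and $m$
is suboptimal, and they asked for a regret bound for DA-UCB, the simpler
algorithm used in their experiments. The assumption on the values raises a third
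question, since it often fails.

\begin{example}{\rm (Referrals)}
A platform refers customers (items) to tradespeople (agents), and the utility of
a referral is one if it leads to a job. A locksmith has value zero for most
types of customer, and a narrow specialist has a tiny average value. The
platform does not know these rates, but its NSW is zero unless everyone gets a
job.
\end{example}

We address all three questions. First, we propose DA-Seed, which gives each
agent a small amount of utility and then runs a single instance of DA on
optimistic values. Let $B_i$ be the weight of agent $i$, let $\mu_i$ be her
average value for an item, and let $\ONSW$ be the optimal NSW per round. The
regret of DA-Seed is at most a constant times
\begin{equation}\label{eq:rate}
\ONSW\cdot\sqrt{mT}\,\sum_i\sqrt{B_i/\mu_i},
\end{equation}
plus a term of order $\log^2T$ (Theorem~\ref{thm:upper}). The algorithm is not
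told the $\mu_i$, and it takes $O(n)$ time per round.

Second, we prove that no algorithm improves on Eq.~\eqref{eq:rate} by more than
an absolute constant, for any average values and any weights that are at most
$1/2$ (Theorem~\ref{thm:lower}). With equal weights, the minimax regret is
therefore $\Theta(\sqrt{mT/n})$ under the assumption of \citet{yamada2023}.
Without that assumption it is $\Theta(m^{1/n}T^{1-1/n})$ for fixed $n$
(Corollary~\ref{cor:minimax}).

Third, we show that DA-UCB, unchanged and without restarts, is within a factor
$O(\sqrt{\log T})$ of the minimax rate (Theorem~\ref{thm:ucb}).

We now turn to other related work. To our knowledge, the bound of
\citet{yamada2023} is the best one previously stated for this problem.
\citet{procaccia2024} and \citet{schiffer2025} use the same feedback model, but
they maximize the sum of utilities under envy-freeness or proportionality
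constraints. \citet{verma2024} treat items with few copies as contexts of a
bandit problem. With observed values, \citet{yang2026} show that a greedy rule
has time-averaged regret $\tilde O(1/T)$, and \citet{yang2024} interpret DA as
such a rule. General results on bandits with concave objectives
\citep{agrawal2014,do2023} assume a Lipschitz objective, which NSW is not.
Closest to our unrestricted result is that of \citet{zhang2024}. In their model
each of $K$ arms pays all $n$ agents, and NSW is applied to the expected
utilities of each round. They prove regret $\tilde O(K^{2/n}T^{1-1/n})$ and a
lower bound of order $K^{1/n}T^{1-1/n}$ up to factors depending on $n$ and
$\log K$. The exponent $1-1/n$, and the idea of forcing it with one agent of
very small value, are theirs.

Several ingredients of DA-Seed have precedents. Starting a greedy rule from
positive utilities appears in \citet{banerjee2022} and \citet{yang2024}.
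Exploring until the accumulated reward crosses a threshold appears in
\citet{barman2023}. Removing a logarithm by bounding the expected shortfall of
an index is the idea behind MOSS \citep{audibert2009}. The time-weighted sum in
Lemma~\ref{lem:da} is the usual Frank--Wolfe argument
\citep{berthet2017,do2023}.

\section{Problem setup}

There are $n\ge2$ agents with known weights $B_i>0$, $\sum_iB_i=1$, and $m$ item
types. The horizon $T$ is known. In round $t$ a type $j(t)$ is drawn
independently from an unknown distribution $(s_j)$. The planner sees it and
chooses a recipient $i(t)$. The recipient's utility is then observed. It is an
independent draw from an unknown distribution that depends on the pair
$(i(t),j(t))$ and has mean $v_{i(t),j(t)}$. We assume throughout that every such
utility $X$ satisfies
\begin{equation}\label{eq:moment}
X\ge0,\qquad \Ex[X^6]\le\Ex[X]<\infty .
\end{equation}
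This holds for all distributions on $[0,1]$. It also covers the sub-Gaussian
utilities with means in $[l,h]$ of \citet{yamada2023}, provided that they are
nonnegative, so that NSW is defined: it suffices to divide them by a constant
that depends on $l$, $h$ and the sub-Gaussian radius. By H\"older's inequality,
Eq.~\eqref{eq:moment} gives $\Ex[X^2]\le\Ex[X]$, and hence $v_{i,j}\le1$.

Let $U_i$ be the total utility of agent $i$ after $T$ rounds. A matrix $x\ge0$
is \emph{feasible} if $\sum_ix_{i,j}\le1$ for every $j$. Following
\citet{yamada2023}, define
\[
\NSW(T)=\prod_iU_i^{B_i},\qquad
\ONSW=\max_{x\text{ feasible}}\prod_i\Big(\sum_js_jv_{i,j}x_{i,j}\Big)^{B_i},
\]
and $\Regret(T)=T\cdot\ONSW-\NSW(T)$. The maximization is the program of
\citet{eisenberg1959}. Our bounds use
\[
\mu_i=\sum_js_jv_{i,j},\qquad
\Gamma=\sum_i\sqrt{\frac{mTB_i}{\mu_i}},\qquad
D=m\sum_i\frac1{\mu_i}.
\]
We assume $\mu_i>0$ for all $i$, since otherwise $\ONSW=0$.

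Let $x^*$ be an optimal solution, let $u_i^*=\sum_js_jv_{i,j}x^*_{i,j}$, and let
$\beta_i^*=B_i/u_i^*$. First-order optimality says that
$\sum_i\beta^*_iu_i\le1$ for the utility vector $u$ of every feasible $x$. In
particular,
\begin{equation}\label{eq:kkt}
\sum_js_j\max_i\beta_i^*v_{i,j}\le1,\qquad \beta_i^*\le1/\mu_i .
\end{equation}

We write $\psi(x)=x-1-\log x\ge0$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.
The letters $c$ and $C$ denote positive constants that may change from line to
line. They are absolute unless we say otherwise.

\section{Dual Averaging with Changing Values}

Suppose that in round $t$ the planner holds estimates $q_{i,j}(t)\in[0,1]$
computed from the past. DA keeps a \emph{virtual utility} $V_i$ for each agent
and derives a multiplier $\beta_i(t)$ from it. The item goes to an agent who
maximizes the bid $\beta_i(t)q_{i,j(t)}(t)$, and
\begin{equation}\label{eq:update}
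V_i(t)=V_i(t-1)+\Ind[i(t)=i]\,q_{i,j(t)}(t).
\end{equation}
We use two forms of the multiplier. The \emph{projected} form
\citep{gao2021,yamada2023} has parameters $l,h,\delta_0>0$. It sets $V_i(0)=0$
and
\begin{equation}\label{eq:projected}
\beta_i(t)=\mathrm{Proj}_{I_i}\Big(\frac{B_i(t-1)}{V_i(t-1)}\Big),\qquad
I_i=\Big[\frac{B_i}{h(1+\delta_0)},\frac{1+\delta_0}{l}\Big],
\end{equation}
where the upper endpoint is used if $V_i(t-1)=0$. The \emph{seeded} form has no
projection. Given seeds $a_i\ge1$, it sets
\begin{equation}\label{eq:seeded}
V_i(0)=a_i,\qquad \beta_i(t)=\frac{B_i}{V_i(t-1)+1}.
\end{equation}

\section{Proposed Method}

Algorithm~\ref{alg:seed} describes DA-Seed. The calibration phase measures the
scale of each agent's values. It sets a parameter $b_i$, and $1/b_i$ is the
relative accuracy to which her values will be learned. The seeding phase gives
her a real utility of at least $a_i=mb_i$, which protects NSW against later
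errors of estimation. The auction phase runs seeded DA. A pair that has yielded
total utility $S$ from $k$ items has the index
\[
Q_b(k,S)=\min\Big\{1,\ \frac{S+\sqrt b\,(1+S)^{1/4}}{k}\Big\},\qquad Q_b(0,0)=1.
\]
The bonus in the numerator depends on the collected utility and not on the
number of items. This lets the index adapt to small values.

\begin{algorithm}[t]
\caption{DA-Seed (halts after round $T$, in whichever phase it is)}
\label{alg:seed}
\begin{algorithmic}[1]
\STATE \textbf{Calibration.} For each $i$ in turn, give all items to $i$ until
her utility is at least $1$. Let $\tau_i$ be the number of items this takes.
\STATE Set $b_i=\max\{1,\sqrt{TB_i/(m\tau_i)}\}$ and $a_i=mb_i$.
\STATE From now on, record the number $N_{i,j}$ of items of type $j$ given to
$i$ and their total utility $S_{i,j}$. Both start at $0$.
\STATE \textbf{Seeding.} For each $i$ in turn, give all items to $i$ until
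$\sum_jS_{i,j}\ge a_i$. Set $V_i=a_i$.
\FOR{each remaining round (\textbf{auction})}
\STATE Observe the type $j$ and let $q_i=Q_{b_i}(N_{i,j},S_{i,j})$ for each $i$.
\STATE Give the item to an agent $i$ who maximizes $B_iq_i/(V_i+1)$.
\STATE Add $q_i$ to $V_i$, observe the utility, and update $N_{i,j}$ and
$S_{i,j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We begin with the lower bound. We then give a convergence lemma for DA and the
upper bounds for DA-Seed and DA-UCB. Complete proofs are in the appendices.

\subsection{Regret lower bound}

\begin{theorem}{\rm (Regret lower bound)}\label{thm:lower}
There are absolute constants $c>0$ and $C_0\ge1$ with the following property.
Let $m\ge2$, $\max_iB_i\le1/2$, $\bar\mu\in(0,1/2]^n$ and
$T\ge C_0m/\min_i(B_i\bar\mu_i)$. For every algorithm there is an instance with
uniform types, Bernoulli utilities and
$\bar\mu_i/2\le v_{i,j}\le3\bar\mu_i/2$ on which
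\[
\Ex[\Regret(T)]\ge c\cdot\ONSW\cdot\Gamma .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Each pair $(i,j)$ is made slightly more valuable with probability
$\max(B_i,1/m)$. At this density, a planner who knows the good pairs can improve
every agent's bundle on average. A learner who gives agent $i$ about $TB_i$
items identifies few of her good pairs. Giving her many more items would
identify them, but a refined AM--GM inequality shows that the imbalance costs
more than it gains. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Convergence of seeded dual averaging}

The next lemma requires only a lower bound on the estimates. They need not be
identically distributed over time.

\begin{lemma}\label{lem:da}
Run seeded DA for $H\ge1$ rounds. Assume that $\lowq_{i,j}\le q_{i,j}(t)\le1$
always holds, for fixed numbers $\lowq_{i,j}\ge0$. Let $x$ be feasible and
assume that $\lowu_i:=\frac{a_i}{a_i+1}\sum_js_jx_{i,j}\lowq_{i,j}>0$ for all
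$i$. Then $\rho_i:=H\lowu_i/V_i(H)$ satisfies
\[
\Ex\Big[\sum_iB_i\big(\log\rho_i+\log_+(\rho_i/4)\big)\Big]\le0 .
\]
\end{lemma}

Without the second term, the lemma would say that the virtual utilities are as
good as those of $x$ in expected logarithmic welfare. The second term is a
surplus that appears when some virtual utility is unusually small. That is
exactly when NSW is most sensitive to errors of estimation, and the surplus will
replace a Lipschitz bound.

\subsection{Regret upper bound of DA-Seed}

\begin{theorem}{\rm (Regret upper bound of DA-Seed)}\label{thm:upper}
There is an absolute constant $C$ such that, for every instance and every $T$,
DA-Seed satisfies
\begin{equation}\label{eq:upper}
\Ex[\Regret(T)]\le C\cdot\ONSW\cdot\big(\Gamma+D\log^2(e+T/D)\big)
\end{equation}
and
\begin{equation}\label{eq:simple}
\Ex[\Regret(T)]\le C\cdot\ONSW\cdot\min\{T,\sqrt{DT}\}.
\end{equation}
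\end{theorem}

\begin{proof}[Proof sketch]
Condition on all utility samples, including those not yet observed. Each index
then has a fixed infimum, and Lemma~\ref{lem:da} applies. In expectation this
infimum falls below $v_{i,j}$ by a fraction $O(1/b_i)$. In the other direction,
$V_i$ exceeds $(1+1/b_i)U_i$ by roughly $mb_i$. The seed and the surplus in
Lemma~\ref{lem:da} convert this excess into a relative loss of roughly
$mb_i/(Tu_i^*)$. The choice of $b_i$ balances the two losses. See
Appendix~\ref{app:seed}.
\end{proof}

\subsection{Regret upper bound of DA-UCB}

DA-UCB \citep[Algorithm~4]{yamada2023} runs projected DA from the first round
with
\[
q_{i,j}(t)=\min\Big\{1,\ \hat v_{i,j}(t)+\sqrt{\frac{\log t}{2N_{i,j}(t)}}\Big\}.
\]
Here $\hat v_{i,j}(t)$ is the mean of the $N_{i,j}(t)$ utilities observed for
the pair before round $t$, and $q_{i,j}(t)=1$ if there are none. The index is
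designed for utilities in $[0,1]$, so we take $h=1$. Let $B_{\min}=\min_iB_i$.

\begin{theorem}{\rm (Regret upper bound of DA-UCB)}\label{thm:ucb}
Assume that utilities lie in $[0,1]$ and that $v_{i,j}\ge l$ for all $i,j$. For
every $\delta_0>0$ there is a constant $C$, depending only on $l$ and
$\delta_0$, such that for all $T\ge2$ DA-UCB satisfies
\[
\Ex[\Regret(T)]\le C\cdot\ONSW\cdot
\Big(\sqrt{nmT\log T}+\frac{\log T}{B_{\min}}\Big).
\]
With equal weights, $\Ex[\Regret(T)]\le C\sqrt{mT\log T/n}$.
\end{theorem}

\begin{proof}[Proof sketch]
The online regret bound of DA holds on every sample path, so it tolerates
changing estimates. Together with optimism, it controls a version of logarithmic
welfare in which the logarithm is linearized far from the optimum. To pass to
NSW, we show that no agent is starved: a starved agent would keep the winning
bid above one for longer than the others can afford. See
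Appendix~\ref{app:ucb}.
\end{proof}

\subsection{Discussion of the rates}

For a class of instances, the minimax regret is the infimum over algorithms of
the supremum of $\Ex[\Regret(T)]$ over the class.

\begin{corollary}{\rm (Minimax regret)}\label{cor:minimax}
Let $B_i=1/n$, $m\ge2$ and $T\ge2C_0nm$.
\begin{enumerate}
\item[(a)] Let $0<l\le1/4$. Over the instances with all $v_{i,j}\ge l$, and also
over those with all $\mu_i\ge l$, the minimax regret lies between
$c\sqrt{mT/n}$ and $C\sqrt{mT/(nl)}$.
\item[(b)] Over all instances, the minimax regret lies between
\[
c\max\Big\{1,\frac{m^{1/n}}n\Big\}\frac{T^{1-1/n}}n
\qquad\text{and}\qquad C\,m^{1/n}\,\frac{T^{1-1/n}}n .
\]
\end{enumerate}
DA-Seed attains both upper bounds, for every $T$.
\end{corollary}

Part (a) improves the bound $\tilde O(n^4m^2\sqrt T)$ by a factor of
$n^{9/2}m^{3/2}$ and removes its logarithms. The rate decreases with $n$ because
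$\ONSW$ is of order $1/n$. In particular, the lower bound $\Omega(\sqrt{mT})$ of
\citet[Theorem~1]{yamada2023} must be read with $n$ fixed.

Part (b) shows that for $n\ge3$ no bound of order $\sqrt T$ holds uniformly over
all instances. Its two sides have the same order when $n$ is fixed, and they
agree up to an absolute constant when $m\le2^n$. In general they differ by a
factor of order $\min\{n,m^{1/n}\}$, which we have not removed.

\section{Conclusion}

We determined the minimax regret of learning fair division in the setting of
\citet{yamada2023}, extended the result to unequal weights and arbitrarily small
values, and gave a regret bound for DA-UCB. The results are theoretical. We did
not optimize constants or run experiments. It remains open whether DA-UCB needs
the factor $\sqrt{\log T}$, what the exact rate is when one agent holds most of
the weight, and how to close the gap in Corollary~\ref{cor:minimax}(b) when $m$
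is superexponential in $n$.

\appendix

\section{Proofs on the lower bound}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\delta=1/20000$, $C_0=2/\delta^2$ and $c_0=\delta^{3/2}/8$. Put
\[
\pi_i=\max\{B_i,1/m\}\le\frac12,\qquad
\eps_i=c_0\sqrt{\frac m{TB_i\bar\mu_i}}\le\frac1{400}.
\]
Draw independent variables $\theta_{i,j}\sim\mathrm{Bernoulli}(\pi_i)$, and let
\[
v_{i,j}=\bar\mu_i\big(1+\eps_i(\theta_{i,j}-\pi_i)\big).
\]
Types are uniform and utilities are Bernoulli. In this section expectations
include the draw of $\theta$. Let $G=\prod_i(B_i\bar\mu_i)^{B_i}$ and
$\bar\eps=\sum_iB_i\eps_i$.

Lemmas~\ref{lem:oracle} and~\ref{lem:learner} below give
$\Ex[\Regret(T)]\ge TG\bar\eps/800$, so this bound holds for some fixed
$\theta$. The values satisfy $\bar\mu_i/2\le v_{i,j}\le3\bar\mu_i/2$. Since $G$
is the optimal NSW for the values $v_{i,j}=\bar\mu_i$, we have $\ONSW\le3G/2$.
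Since $\mu_i\ge\bar\mu_i/2$, we have $T\bar\eps\ge c_0\Gamma/\sqrt2$. The
theorem follows. \qed

\subsection{Lemmas on the random instance}

\begin{lemma}\label{lem:oracle}
$\Ex[\ONSW]\ge G(1+\bar\eps/400)$.
\end{lemma}

\begin{proof}
Let $f_{i,j}=\theta_{i,j}/\pi_i$. Delete the heavy rows and columns of $f$, and
then center the result:
\begin{align*}
g_{i,j}&=f_{i,j}\,\Ind\Big[\sum_kB_kf_{k,j}\le3\ \text{ and }\
\frac1m\sum_rf_{i,r}\le3\Big],\\
\tilde g_{i,j}&=\sum_{k,r}\big(\Ind[k=i]-B_k\big)\big(\Ind[r=j]-1/m\big)g_{k,r}.
\end{align*}
We have $\sum_iB_i\tilde g_{i,j}=0$, $\sum_j\tilde g_{i,j}=0$ and
$\tilde g_{i,j}\ge-\sum_kB_kg_{k,j}-\frac1m\sum_rg_{i,r}\ge-6$. Hence
$x_{i,j}=B_i(1+\tilde g_{i,j}/6)$ is feasible. It gives agent $i$ the utility
$B_i\bar\mu_i(1+\eps_i\gamma_i)$, where
\[
\gamma_i=\frac1m\sum_j(1+\tilde g_{i,j}/6)(\theta_{i,j}-\pi_i)\in[-1,1].
\]

Change $\theta_{i,j}$ from $0$ to $1$ and keep the rest of $\theta$ fixed.
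Entries of $g$ outside row $i$ and column $j$ do not change. Apart from
$g_{i,j}$, the entries in that row and column can only decrease, and their
coefficients in $\tilde g_{i,j}$ are negative. The entry $g_{i,j}$ has
coefficient $(1-B_i)(1-1/m)\ge1/4$ and cannot decrease. Because
$B_i/\pi_i\le1$ and $1/(m\pi_i)\le1$, it rises from $0$ to $1/\pi_i$ whenever
\[
\sum_{k\ne i}B_kf_{k,j}\le2\qquad\text{and}\qquad\frac1m\sum_{r\ne j}f_{i,r}\le2 .
\]
These two events are independent, and each has probability at least $1/2$ by
Markov's inequality. The expected change in $\tilde g_{i,j}$ is thus at least
$1/(16\pi_i)$. Therefore
\[
\Ex[\tilde g_{i,j}(\theta_{i,j}-\pi_i)]\ge\frac{\pi_i(1-\pi_i)}{16\pi_i}\ge\frac1{32},
\qquad \Ex[\gamma_i]\ge\frac1{192}.
\]
Finally,
$\ONSW/G\ge1+\sum_iB_i\log(1+\eps_i\gamma_i)\ge1+\sum_iB_i(\eps_i\gamma_i-\eps_i^2)$.
Take expectations and use $\eps_i\le1/400$.
\end{proof}

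Fix an algorithm. In the rest of this section $N_{i,j}$ is the final number of
items of type $j$ given to $i$. Define
\[
z_i=\frac{\sum_jN_{i,j}}{TB_i},\qquad o_i=\Ex[(z_i-4)_+],\qquad
J_i=\frac1{TB_i}\Ex\Big[\sum_j(\theta_{i,j}-\pi_i)N_{i,j}\Big].
\]
Note that $\sum_iB_iz_i=1$ and $\Ex[z_i]\le4+o_i$.

\begin{lemma}\label{lem:info}
$J_i\le9\delta+2o_i$.
\end{lemma}

\begin{proof}
Let $P_{i,j}$ be the posterior probability of $\theta_{i,j}=1$ given the whole
history. Then $P_{i,j}/\pi_i$ has mean one. It is the density of the law of the
history given $\theta_{i,j}=1$ with respect to the unconditional law. Hence
$\Ex[\psi(P_{i,j}/\pi_i)]=-\Ex[\log(P_{i,j}/\pi_i)]$ is the KL divergence
between these laws, with the unconditional law as first argument.

The likelihood factorizes over pairs, so the posterior of $\theta$ is a product
measure at all times. Conditioning on $\theta_{i,j}=1$ therefore changes the law
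of the next observation only when that observation is a utility of the pair
$(i,j)$. In that case the two laws are Bernoulli, with means $p$ and $p'$
satisfying $|p-p'|\le\eps_i\bar\mu_i$ and $\bar\mu_i\le p'\le3/4$. Their
divergence is at most $(p-p')^2/(p'(1-p'))\le4\eps_i^2\bar\mu_i$. The chain rule
gives
\[
\Ex[\psi(P_{i,j}/\pi_i)]\le4\eps_i^2\bar\mu_i\,\Ex[N_{i,j}].
\]
Let $\mathcal D_i=\{j:P_{i,j}>\pi_i+\delta\}$. By convexity,
$\psi(1+\delta/\pi_i)\ge\psi(1+\delta)/\pi_i\ge\delta^2/(4\pi_i)$. Markov's
inequality and a sum over $j$ now give
\[
\Ex|\mathcal D_i|\le16c_0^2\,\pi_im\,\Ex[z_i]/\delta^2=\delta\,\pi_im\,\Ex[z_i]/4 .
\]
Put $K_i=4T\min\{B_i,1/m\}$, so that $\pi_imK_i=4TB_i$. Since $N_{i,j}$ is a
function of the history, we may replace $\theta_{i,j}$ by $P_{i,j}$ in $J_i$.
This yields
\begin{align*}
TB_iJ_i&\le\delta\,\Ex\Big[\sum_jN_{i,j}\Big]+K_i\,\Ex|\mathcal D_i|
+\Ex\Big[\sum_j(N_{i,j}-K_i)_+\Big]\\
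&\le2\delta\,TB_i\,\Ex[z_i]+\Ex\Big[\sum_j(N_{i,j}-K_i)_+\Big].
\end{align*}
If $B_i\le1/m$, the last expectation is at most $TB_io_i$. Otherwise, bound
$N_{i,j}$ by the number $M_j$ of arrivals of type $j$. The inequality
$(x-y)_+\le x^2/(4y)$ for $y>0$ gives
$\Ex[(M_j-4T/m)_+]\le\mathrm{Var}(M_j)/(12T/m)\le1$. The last expectation is
then at most $m\le\delta TB_i$. In both cases
$J_i\le2\delta(4+o_i)+o_i+\delta\le9\delta+2o_i$.
\end{proof}

\begin{lemma}\label{lem:learner}
$\Ex[\NSW(T)]\le TG(1+\bar\eps/800)$.
\end{lemma}

\begin{proof}
Let $y_i=U_i/(TB_i\bar\mu_i)$ and $A=\sum_iB_iy_i$, so that
$\NSW(T)=TG\prod_iy_i^{B_i}$. We first show that
\begin{equation}\label{eq:amgm}
\prod_iy_i^{B_i}\le A-\frac13\sum_iB_i(y_i-2A)_+ .
\end{equation}
We may assume $A>0$. Let $w=\sum_iB_i(y_i/A-2)_+\in[0,1]$. We have
$\psi(x)\ge(x-2)_+/2$, with the convention $\psi(0)=\infty$. Thus
$\prod_i(y_i/A)^{B_i}=\exp(-\sum_iB_i\psi(y_i/A))\le e^{-w/2}\le1-w/3$, which is
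Eq.~\eqref{eq:amgm}.

Next we bound $o_i$ in terms of $p_i:=\Ex[(y_i-2A)_+]$. Let
$\bar y_i=\sum_jv_{i,j}N_{i,j}/(TB_i\bar\mu_i)$ and $\bar A=\sum_iB_i\bar y_i$.
Then $3z_i/4\le\bar y_i\le3z_i/2$ and $\bar A\le3/2$. Given $\theta$, the
variable $U_i-\sum_jv_{i,j}N_{i,j}$ is a sum of martingale differences. A
Bernoulli variance is at most its mean, so
\[
\Ex[y_i]=\Ex[\bar y_i],\qquad
\Ex[(y_i-\bar y_i)^2]\le\frac{\Ex[\bar y_i]}{TB_i\bar\mu_i}\le\delta^2\Ex[z_i].
\]
By Jensen's inequality, $\Ex|y_i-\bar y_i|\le\delta\sqrt{4+o_i}\le\delta(2+o_i/4)$
and $\Ex|A-\bar A|\le\delta$. Moreover,
\[
\tfrac34(z_i-4)_+\le(\bar y_i-2\bar A)_+\le(y_i-2A)_++|y_i-\bar y_i|+2|A-\bar A| .
\]
Taking expectations gives $\frac34o_i\le p_i+4\delta+\delta o_i/4$, and so
$o_i\le2p_i+8\delta$. Lemma~\ref{lem:info} now yields $J_i\le25\delta+4p_i$.
Since $\Ex[A]=\Ex[\bar A]=1+\sum_iB_i\eps_iJ_i$, Eq.~\eqref{eq:amgm} gives
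\[
\Ex\Big[\prod_iy_i^{B_i}\Big]\le1+25\delta\bar\eps+\sum_iB_ip_i\Big(4\eps_i-\frac13\Big)
\le1+\frac{\bar\eps}{800}.\qedhere
\]
\end{proof}

\section{Proofs on DA-Seed}\label{app:seed}

The proof of Theorem~\ref{thm:upper} uses Lemma~\ref{lem:da}, proved in
Appendix~\ref{app:da}, and Lemmas~\ref{lem:under}--\ref{lem:stop}, proved in
Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:upper}}

For the analysis, let the first two phases run to completion even if this takes
more than $T$ rounds, and let $T_0$ be their total length. Generate the
utilities after calibration from a table of independent variables: the $k$th
item of type $j$ given to $i$ yields $X_{i,j,k}$. The table is independent of
the calibration phase and of all types. Define
\[
\lowq_{i,j}=\min\Big\{v_{i,j},\ \inf_{k\ge0}Q_{b_i}\Big(k,\sum_{r\le k}X_{i,j,r}\Big)\Big\},
\qquad
\lowu_i=\frac{a_i}{a_i+1}\sum_js_jx^*_{i,j}\lowq_{i,j}\le u_i^* .
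\]
Apply Jensen's inequality with the weights $s_jx^*_{i,j}v_{i,j}/u_i^*$, and then
Lemma~\ref{lem:under} conditionally on the calibration phase. As $a_i\ge b_i$,
we get
\begin{equation}\label{eq:under}
\Ex[\log(u_i^*/\lowu_i)]\le C\,\Ex[1/b_i].
\end{equation}
In particular, $\lowu_i>0$ almost surely.

Let $\mathcal G$ be generated by the calibration phase, the table, and the types
of the seeding phase. Given the first two, $T_0$ is a stopping time for the
sequence of types. Hence, given $\mathcal G$, the types in the auction phase are
i.i.d.\ with law $(s_j)$. The quantities $a_i$, $\lowq_{i,j}$ and $H=T-T_0$ are
$\mathcal G$-measurable. On the event $\mathcal A=\{T_0\le T/2\}$,
Lemma~\ref{lem:da} therefore applies conditionally on $\mathcal G$. Write $V_i$
for the final virtual utility, and let $\rho_i=H\lowu_i/V_i$.

\paragraph{From virtual to real utilities.}
Work on $\mathcal A$. Let $N^0_{i,j}$ and $N'_{i,j}$ count the items of type $j$
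given to $i$ in the seeding and auction phases. Off $\mathcal A$, set
$N'_{i,j}=0$. Apply Lemma~\ref{lem:over} to each pair, with $k_0=N^0_{i,j}$ and
$k_1=N^0_{i,j}+N'_{i,j}$, and call its random variable $\xi_{i,j}$. This gives
$V_i\le W_i+Z_i$, where
\[
W_i=(1+1/b_i)U_i,\qquad
Z_i=a_i+\sum_j\big(\xi_{i,j}+\sqrt{b_i}\,\ell_{i,j}\big),\qquad
\ell_{i,j}=\log\Big(1+\frac{N'_{i,j}}{N^0_{i,j}+1}\Big).
\]
The seeding phase ensures $W_i\ge a_i$, so $V_i/W_i\le1+Z_i/a_i\le2Z_i/a_i$.
Substituting this back gives
\[
\frac{V_i}{W_i}\le1+\frac{Z_i}{V_i}\cdot\frac{V_i}{W_i}
\le1+\rho_i\frac{2Z_i^2}{a_iH\lowu_i}
\le\max\Big\{1,\frac{\rho_i}4\Big\}\cdot\frac{u_i^*}{\lowu_i}\cdot
\Big(1+\frac{8Z_i^2}{a_iHu_i^*}\Big).
\]
Since $Hu_i^*/U_i=(u_i^*/\lowu_i)\,\rho_i\,(V_i/W_i)(1+1/b_i)$ and $H\ge T/2$,
\begin{equation}\label{eq:convert}
\log\frac{Hu_i^*}{U_i}\le\Big(\log\rho_i+\log_+\frac{\rho_i}4\Big)
+2\log\frac{u_i^*}{\lowu_i}+\frac1{b_i}+\frac{16Z_i^2}{a_iTu_i^*}.
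\end{equation}
On $\mathcal A$, the inequalities $1-x\le-\log x$ and $\log(T/H)\le2T_0/T$ give
\[
\frac{\Regret(T)}{T\cdot\ONSW}\le\frac{2T_0}T+\sum_iB_i\log\frac{Hu_i^*}{U_i}.
\]
Off $\mathcal A$, the left side is at most $1\le2T_0/T$. Take expectations.
Lemma~\ref{lem:da} removes the bracket in Eq.~\eqref{eq:convert}. With
Eqs.~\eqref{eq:kkt} and~\eqref{eq:under}, we obtain
\begin{equation}\label{eq:three}
\frac{\Ex[\Regret(T)]}{\ONSW}\le2\Ex[T_0]+CT\sum_iB_i\Ex[1/b_i]
+16\sum_i\frac{\Ex[Z_i^2/a_i]}{\mu_i}.
\end{equation}

\paragraph{Bounding the three terms.}
Lemma~\ref{lem:stop} gives $\Ex[\tau_i]\le5/\mu_i$ and
$\Ex[(\mu_i\tau_i)^{-1/2}]\le\int_0^\infty\min\{1,z^{-2}\}\,dz=2$. Hence
\[
\Ex[1/b_i]\le\sqrt{\frac{5m}{TB_i\mu_i}},\qquad
\Ex[b_i]\le1+2\sqrt{\frac{TB_i\mu_i}m}.
\]
It follows that $T\sum_iB_i\Ex[1/b_i]\le\sqrt5\,\Gamma$ and
$\sum_i\Ex[a_i]/\mu_i\le D+2\Gamma$. By Lemma~\ref{lem:stop} again,
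$\Ex[T_0]\le10(D+2\Gamma)$. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:over},
\[
\Ex[Z_i^2/a_i]\le3\,\Ex\Big[a_i+\sum_j\xi_{i,j}^2/b_i+\sum_j\ell_{i,j}^2\Big]
\le C\,\Ex[a_i]+3\sum_j\Ex[\ell_{i,j}^2].
\]

It remains to bound $\sum_{i,j}\Ex[\ell_{i,j}^2]/\mu_i$. Let
$\nu_{i,j}=ms_j/\mu_i$, and read $N'_{i,j}/\nu_{i,j}$ as $0$ if $s_j=0$. Since
$1+xy\le(1+x)(1+y)$ for $x,y\ge0$,
\[
\ell_{i,j}\le\log\Big(e+\frac{N'_{i,j}}{\nu_{i,j}}\Big)
+\log\Big(1+\frac{\nu_{i,j}}{N^0_{i,j}+1}\Big).
\]
As $a_i\ge m$, Lemma~\ref{lem:stop} gives
$\Prob(\nu_{i,j}/(N^0_{i,j}+1)\ge z)\le1/z$. So the second logarithm has second
moment at most $C$. For the first, note that $\log^2(e+x)$ is increasing and
concave for $x\ge0$, and that the weights $1/(D\mu_i)$ sum to one over the pairs
$(i,j)$. Also $\sum_i\Ex[N'_{i,j}]\le s_jT$, so
$\sum_{i,j}\Ex[N'_{i,j}/\nu_{i,j}]/(D\mu_i)\le T/D$. Jensen's inequality yields
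\[
\sum_{i,j}\frac{\Ex[\ell_{i,j}^2]}{\mu_i}\le2D\log^2(e+T/D)+CD .
\]
Substituting these bounds into Eq.~\eqref{eq:three} proves Eq.~\eqref{eq:upper}.

The regret never exceeds $T\cdot\ONSW$, which gives Eq.~\eqref{eq:simple} for
$T\le D$. For $T>D$, use $\Gamma\le\sqrt{DT}$, which follows from the
Cauchy--Schwarz inequality, and $\log^2(e+x)\le C\sqrt x$ for $x\ge1$. \qed

\subsection{Additional lemmas on DA-Seed}\label{app:aux}

Let $X_1,X_2,\dots$ be i.i.d.\ with mean $v$ and satisfy Eq.~\eqref{eq:moment}.
Let $S_k=X_1+\dots+X_k$, fix $b\ge1$, and write $q(k)=Q_b(k,S_k)$. Since
$e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:mgf}
\Ex[e^{-\lambda X_1}]\le e^{-\lambda(1-\lambda/2)v}\qquad(\lambda\ge0).
\end{equation}

\begin{lemma}{\rm (Underestimation)}\label{lem:under}
If $v>0$ and $\lowq=\min\{v,\inf_kq(k)\}$, then $\Ex[\log(v/\lowq)]\le C/b$.
\end{lemma}

\begin{proof}
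By Eq.~\eqref{eq:mgf}, $\exp(\lambda(1-\lambda/2)kv-\lambda S_k)$ is a
supermartingale. For $0<\eta\le1$, take $\lambda=2\eta/(1+\eta)$. Ville's
inequality gives, for $x>0$,
\begin{equation}\label{eq:ville}
\Prob\big(\exists k:\ kv\ge(1+\eta)S_k+x\big)\le e^{-2\eta x/(1+\eta)^2}\le e^{-\eta x/2}.
\end{equation}
Let $z\ge1$ and $\eps=z/b$, and suppose that $v/\lowq>1+\eps$. As $v\le1$, some
$k\ge1$ satisfies $kv>(1+\eps)(S_k+\sqrt b(1+S_k)^{1/4})$. Choose
$y\in\{1,2,4,\dots\}$ with $y\le1+S_k<2y$. Since $\sqrt b(1+S_k)^{1/4}\ge1$,
\[
kv-S_k>g_y:=\eps y+\sqrt b\,y^{1/4}.
\]
With $\eta=\min\{1,g_y/(4y)\}$, this implies $kv\ge(1+\eta)S_k+g_y/2$. By
Eq.~\eqref{eq:ville} and a union bound over $y$,
\[
\Prob(v/\lowq>1+z/b)\le\sum_y\big(e^{-g_y/4}+e^{-g_y^2/(16y)}\big)
\le C\sum_y\big(g_y^{-6}+(g_y^2/y)^{-3}\big).
\]
Here $g_y^6\ge(\eps y)^2b^2=z^2y^2$. Also
$(g_y^2/y)^3\ge\max\{\eps^6y^3,\,b^3y^{-3/2}\}$. The two functions in this
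maximum cross at the value $z^2$, and the maximum grows geometrically as $y$ is
doubled or halved away from the crossing. So the sum is at most $C/z^2$.
Integrating over $z$ gives $\Ex[v/\lowq-1]\le C/b$, which implies the claim.
\end{proof}

\begin{lemma}{\rm (Overestimation)}\label{lem:over}
There is a random variable $\xi\ge0$, determined by $b$ and $(X_k)$, such that
$\Ex[\xi^2]\le Cb^2$ and, for all $0\le k_0\le k_1$,
\[
\sum_{k=k_0}^{k_1-1}q(k)\le(1+1/b)S_{k_1}+\xi+\sqrt b\,\log\frac{k_1+1}{k_0+1}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_k=|S_k-kv|$. We use the three bounds
\[
q(k_0)\le1,\qquad
q(k)\le v+\frac{\Delta_k+\sqrt b\,S_k^{1/4}}k+\frac{\sqrt b}k\quad(k\ge1),\qquad
\sum_{k=k_0+1}^{k_1}\frac1k\le1+\log\frac{k_1+1}{k_0+1}.
\]
If $v=0$, they prove the claim with $\xi=2\sqrt b$. Otherwise define the
nondecreasing function
\[
F(w)=\max_{0\le k\le w/v}\Delta_k+\sum_{1\le k\le w/v}\frac{\Delta_k+\sqrt b\,S_k^{1/4}}k .
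\]
With $w=k_1v$, the sum in the lemma is at most
$w+F(w)+2\sqrt b+\sqrt b\log\frac{k_1+1}{k_0+1}$. From $w\le S_{k_1}+F(w)$ we
get $w\le(1+1/b)S_{k_1}+2F(w)-w/b$. The inequality therefore holds with
\[
\xi=2\sqrt b+\xi',\qquad \xi'=\sup_{w\ge0}\big(3F(w)-w/b\big)\ge0 .
\]

For i.i.d.\ centered variables $Y_r$, the inequality of \citet{rosenthal1970}
states that
$\Ex[(\sum_{r\le k}Y_r)^6]\le C((k\Ex[Y_1^2])^3+k\Ex[Y_1^6])$. With Doob's
inequality and Eq.~\eqref{eq:moment}, it gives
$\|\max_{r\le k}\Delta_r\|_6\le C((kv)^{1/2}+(kv)^{1/6})$. Also
$\|S_k^{1/4}\|_6\le\Ex[S_k^2]^{1/8}\le(kv)^{1/4}+(kv)^{1/8}$. For $0<\alpha\le1$
we have $\sum_{1\le k\le w/v}(kv)^\alpha/k\le w^\alpha/\alpha$. Minkowski's
inequality thus shows that, for $w\ge b^2$,
\[
\|F(w)\|_6\le C\big(\sqrt w+\sqrt b\,w^{1/4}\big)\le C\sqrt w .
\]
Split the supremum at the points $w_p=2^pb^2$, $p\ge0$, and use
$(x-y)_+^2\le x^6/y^4$ for $x\ge0$, $y>0$. This gives
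\[
\Ex[(\xi')^2]\le9\,\Ex[F(w_0)^2]+\sum_{p\ge0}\frac{\Ex[(3F(w_{p+1}))^6]}{(2^pb)^4}
\le Cb^2+C\sum_{p\ge0}2^{-p}b^2\le Cb^2.\qedhere
\]
\end{proof}

\begin{lemma}{\rm (Collecting a given utility)}\label{lem:stop}
Give all items to agent $i$ until she has collected utility at least $a\ge1$.
Let $\tau$ be the number of these items and $N^0_j$ the number of type $j$. For
$x>0$ and $s_j>0$,
\[
\Ex[\tau]\le\frac{5a}{\mu_i},\qquad
\Prob(\tau\le x)\le\frac{x\mu_i}a,\qquad
\Prob(N_j^0+1\le x)\le\frac{x\mu_i}{s_ja}.
\]
\end{lemma}

\begin{proof}
Continue to give her all items forever. Her utilities are i.i.d.\ with mean
$\mu_i\le1$ and satisfy Eq.~\eqref{eq:moment}. Eq.~\eqref{eq:mgf} with
$\lambda=1$ gives $\Prob(\tau>k)\le\min\{1,e^{a-k\mu_i/2}\}$. Hence
$\Ex[\tau]\le1+(2a+2)/\mu_i\le5a/\mu_i$. The second bound is Markov's inequality
for her utility from the first $\lfloor x\rfloor$ items. If $N_j^0+1\le x$, she
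reaches $a$ before the $\lfloor x\rfloor$th arrival of type $j$. By Wald's
identity, her expected utility at that arrival is $\mu_i\lfloor x\rfloor/s_j$.
Markov's inequality gives the third bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

(a) Since $\sum_iu_i^*\le1$, the AM--GM inequality gives $\ONSW\le1/n$. Also
$D\le nm/l$, so Eq.~\eqref{eq:simple} gives the upper bound. For the lower
bound, apply Theorem~\ref{thm:lower} with all $\bar\mu_i=1/2$. The instance has
$v_{i,j}\ge1/4$, $\ONSW\ge1/(4n)$ and $\Gamma\ge\sqrt{nmT}$.

(b) We use $(n-1)^{-(1-1/n)}\le2/n$, which says that the binary entropy of $1/n$
is at most $\log2$. Let $\mu=\min_i\mu_i$. Some agent has $u_i^*\le\mu$, and the
utilities of the others sum to at most $1$. Hence $\ONSW\le2\mu^{1/n}/n$. Now
$D\le nm/\mu$, and $\min\{1,\sqrt x\}\le x^{1/n}$. So Eq.~\eqref{eq:simple}
gives
\[
\Ex[\Regret(T)]\le C\,\frac{\mu^{1/n}}n\,T\Big(\frac{nm}{\mu T}\Big)^{1/n}
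\le C\,\frac{m^{1/n}T^{1-1/n}}n .
\]

For the lower bound, first apply Theorem~\ref{thm:lower} with
$\bar\mu_1=C_0nm/T$ and $\bar\mu_i=1/2$ for $i>1$. The instance has
$\ONSW\ge(m/T)^{1/n}/(4n)$ and $\Gamma\ge cT/n$. The regret is thus at least
$c\,m^{1/n}T^{1-1/n}/n^2$.

Next let agent $1$ have Bernoulli utilities with mean $1/(16T)$ for every type,
and let all other utilities equal $1$. Then $T\cdot\ONSW\ge T^{1-1/n}/(4n)$.
Since $U_1$ is an integer, every algorithm has
\[
\NSW(T)\le U_1^{1/n}\Big(\frac T{n-1}\Big)^{1-1/n}\le2U_1\frac{T^{1-1/n}}n .
\]
As $\Ex[U_1]\le1/16$, the expected regret is at least $T^{1-1/n}/(8n)$. \qed

\section{Proofs on DA-UCB}\label{app:ucb}

In this section constants may depend on $l$ and $\delta_0$. Put
\[
\bar\beta=\frac{1+\delta_0}l,\qquad
\eps=\sqrt{\frac{nm\log T}T}+\frac{\log T}{TB_{\min}},\qquad
y_i=\frac{U_i}{Tu_i^*}.
\]
The first claim of Theorem~\ref{thm:ucb} is that
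$\Ex[\prod_iy_i^{B_i}]\ge1-C\eps$. We may therefore assume that $\eps$ is below
any given constant. In particular, we assume that $nm\le T$ and that
$TB_{\min}/\log T$ exceeds a sufficiently large constant.

\subsection{Proof of Theorem~\ref{thm:ucb}}

Let $R=[1/(1+\delta_0),1+\delta_0]$ and
$\phi(y)=\max_{r\in R}\{(1-r)y+\log r\}\ge0$. The function $\phi$ equals $\psi$
on $R$, and outside $R$ it follows the tangent of $\psi$ at the nearest
endpoint. Hence, for each $c>0$, there is $C$ such that $\psi\le C\phi$ on
$[c,\infty)$.

Let $A=\sum_iB_iy_i=\sum_i\beta_i^*U_i/T$. By Eq.~\eqref{eq:kkt}, $\Ex[A]\le1$
and $A\le1/l$. Apply Lemma~\ref{lem:dual} below twice, once with $r_i=1$ and
once with $r_i$ attaining the maximum in $\phi(y_i)$. This gives
\[
\Ex[A]\ge1-C\eps,\qquad \Ex\Big[\sum_iB_i\phi(y_i)\Big]\le C\eps .
\]
Let $\mathcal E=\{\min_iy_i\ge c\}$, with $c$ from Lemma~\ref{lem:starve}. On
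$\mathcal E$ we have
$\prod_iy_i^{B_i}\ge1+\sum_iB_i\log y_i=A-\sum_iB_i\psi(y_i)$. Off $\mathcal E$
we have $\prod_iy_i^{B_i}\ge0\ge A-1/l$. Therefore
\[
\Ex\Big[\prod_iy_i^{B_i}\Big]\ge\Ex[A]-C\,\Ex\Big[\sum_iB_i\phi(y_i)\Big]
-\frac{\Prob(\mathcal E^c)}l\ge1-C\eps .
\]
With equal weights, $\min\{1,\eps\}\le2\sqrt{nm\log T/T}$ and $\ONSW\le1/n$.
This gives the second claim. \qed

\subsection{Additional lemmas on DA-UCB}

Generate the utilities from a table as before, and let $\bar X_{i,j,k}$ be the
mean of the first $k$ entries for the pair $(i,j)$. By Hoeffding's inequality,
for $x>0$ and $t\ge1$,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\exists k\ge1:\ \bar X_{i,j,k}+\sqrt{\frac{\log t}{2k}}<v_{i,j}-x\Big)
\le\frac1t\sum_{k\ge1}e^{-2kx^2}\le\frac1{2tx^2}.
\end{equation}

\begin{lemma}\label{lem:dual}
For any random variables $r_i\in R$, which may depend on the whole run,
$\Ex[\sum_iB_i(r_iy_i-\log r_i)]\ge1-C\eps$.
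\end{lemma}

\begin{proof}
We first recall the follow-the-leader argument \citep{hazan2007,xiao2009}. Let
$g_i(t)=V_i(t)-V_i(t-1)$, $f_{i,t}(\beta)=\beta g_i(t)-B_i\log\beta$ and
$F_{i,t}=\sum_{t'\le t}f_{i,t'}$. By Eq.~\eqref{eq:projected}, $\beta_i(t)$
minimizes $F_{i,t-1}$ on $I_i$. The function $F_{i,t}$ is
$tB_i/\bar\beta^2$-strongly convex there. With $d=\beta_i(t)-\beta_i(t+1)$,
first-order optimality gives $F_{i,t-1}'(\beta_i(t))\,d\le0$. Hence
\[
F_{i,t}(\beta_i(t))-F_{i,t}(\beta_i(t+1))
\le f'_{i,t}(\beta_i(t))\,d-\frac{tB_i}{2\bar\beta^2}d^2
\le\frac{\bar\beta^2f'_{i,t}(\beta_i(t))^2}{2tB_i}.
\]
The left sides sum over $t$ to $\sum_tf_{i,t}(\beta_i(t))-\min_{I_i}F_{i,T}$. We
have $B_i/\beta_i(t)\le B_i/\bar\beta+V_i(t-1)/(t-1)$, where the last term is
omitted for $t=1$. So $\sum_i|f'_{i,t}(\beta_i(t))|\le3$. On every sample path,
and for all $\beta_i\in I_i$, it follows that
\begin{equation}\label{eq:ftl}
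\sum_{t,i}f_{i,t}(\beta_i(t))\le\sum_i\big(\beta_iV_i(T)-TB_i\log\beta_i\big)
+\frac{C\log T}{B_{\min}}.
\end{equation}

We bound the left side from below. Integrating Eq.~\eqref{eq:hoeffding} gives
$\Ex[(v_{i,j}-q_{i,j}(t))_+]\le\sqrt{2/t}$. The type $j(t)$ is independent of
the past, so
\[
\Ex\Big[\sum_i\beta_i(t)g_i(t)\Big]
=\Ex\Big[\sum_js_j\max_i\beta_i(t)q_{i,j}(t)\Big]
\ge\Ex\Big[\sum_i\beta_i(t)u_i^*\Big]-\bar\beta\sqrt{2/t},
\]
where we bounded each maximum by the sum with weights $x^*_{i,j}$. The function
$\beta u_i^*-B_i\log\beta$ is minimized at $\beta_i^*$. The left side of
Eq.~\eqref{eq:ftl} thus has expectation at least
$T(1-\sum_iB_i\log\beta_i^*)-C\sqrt T$.

Next we compare $V_i(T)$ with $U_i$. With probability at least $1-2nm/T^3$, we
have $|\bar X_{i,j,k}-v_{i,j}|\le\sqrt{2\log T/k}$ for all $i,j$ and $k\le T$.
In that case a pair that is used $k$ times contributes at most
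$C\sqrt{k\log T}$ to $V_i(T)-U_i$. Otherwise, $\sum_iV_i(T)\le T$ still holds.
By the Cauchy--Schwarz inequality,
$\Ex[\sum_i(V_i(T)-U_i)_+]\le C\sqrt{nmT\log T}$.

Finally take $\beta_i=r_i\beta_i^*$ in Eq.~\eqref{eq:ftl}. It lies in $I_i$
because $B_i\le\beta_i^*\le1/l$. Since $\beta_iU_i=TB_ir_iy_i$, taking
expectations and dividing by $T$ proves the lemma.
\end{proof}

\begin{lemma}{\rm (No starvation)}\label{lem:starve}
There are $c,C>0$ such that $\Prob(\min_iy_i<c)\le Cnm/T\le C\eps$.
\end{lemma}

\begin{proof}
Let $\lambda=1+\delta_0/2$ and $l'=\lambda/\bar\beta<l$. Let
$t_0=\lceil\alpha T\rceil$, where the constant $\alpha\in(0,1/4)$ is chosen
below, depending only on $l$ and $\delta_0$. By our standing assumption,
$B_{\min}t_0$ exceeds any required constant. By Eq.~\eqref{eq:hoeffding} at
$t=t_0$, with probability at least $1-Cnm/T$ we have $q_{i,j}(t)\ge l'$ for all
$i,j$ and all $t\ge t_0$. We claim that on this event
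$V_i(T)>B_it_0/\bar\beta$ for every $i$.

Suppose that this fails for $i$. Then $\beta_i(t)=\bar\beta$ for $t_0<t\le T$,
so the winning bid in each such round is at least $\bar\beta l'=\lambda$. Let
$k$ win round $t$. Then $\beta_k(t)\ge\lambda>1$, which exceeds the lower
endpoint of $I_k$. Hence $\beta_k(t)V_k(t-1)\le B_kt$. It follows that
\[
V_k(t-1)\le B_kT,\qquad V_k(t)\ge V_k(t-1)\Big(1+\frac\lambda{B_kt}\Big)
\ge V_k(t-1)\exp\Big(\frac{\sqrt\lambda}{B_kt}\Big),
\]
where the last step uses that $B_kt_0$ is large.

Sum $1/t$ over the rounds in $(t_0,T]$ that $k$ wins. Each win adds at least
$l'$ to $V_k$. So at most $2B_kt_0/l'$ wins start with $V_k(t-1)<B_kt_0$, and
they contribute at most $2B_k/l'$. During the other wins $V_k$ stays in
$[B_kt_0,2B_kT]$, so they contribute at most $B_k\lambda^{-1/2}\log(2T/t_0)$.
Summing over $k$ gives
\[
\log\frac T{2t_0}\le\sum_{t=t_0+1}^T\frac1t\le\frac2{l'}+\lambda^{-1/2}\log\frac{2T}{t_0}.
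\]
Since $\lambda>1$ and $T/t_0\ge1/(2\alpha)$, this is false for a small enough
$\alpha$. The claim follows.

On the same event, agent $i$ thus receives at least $k_i=B_it_0/\bar\beta$
items. Let $N_i$ be the number she receives. By Eq.~\eqref{eq:mgf}, each of her
utilities $X$ satisfies $\Ex[e^{-X}]\le e^{-l/2}$ given the past and the current
type. Hence $\Ex[e^{lN_i/2-U_i}]\le1$, and
\[
\Prob(N_i\ge k_i,\ U_i\le lk_i/4)\le e^{-lk_i/4}\le1/T .
\]
So $U_i\ge cB_iT$ for all $i$, with probability at least $1-Cnm/T$.

It remains to show that $u_i^*\le B_i/l$. In $x^*$, moving a small part of the
bundle of $i$ to an agent $k$ cannot raise the objective, so
$\beta_i^*\ge l\beta_k^*$. Also $1=\sum_k\beta_k^*u_k^*\le\max_k\beta_k^*$.
Hence $\beta_i^*\ge l$, as required.
\end{proof}

\section{Proofs on DA}\label{app:da}

\begin{proof}[Proof of Lemma~\ref{lem:da}]
Let $L_t=\sum_iB_i\log V_i(t)$. For $q\in[0,1]$ and $V>0$ we have
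$\log(1+q/V)\ge q/(V+1)$. By Eqs.~\eqref{eq:update} and~\eqref{eq:seeded},
$L_t-L_{t-1}$ is therefore at least the winning bid. That bid is at least
$\sum_ix_{i,j(t)}B_i\lowq_{i,j(t)}/(V_i(t-1)+1)$. The type $j(t)$ is independent
of the past and $V_i(t-1)\ge a_i$, so
\[
t\,\Ex[L_t-L_{t-1}]\ge\Ex\Big[\sum_iB_ir_{i,t}\Big],\qquad
r_{i,t}:=\frac{t\lowu_i}{V_i(t-1)}.
\]
Sum over $t$, using $\sum_{t=1}^Ht(L_t-L_{t-1})=HL_H-\sum_{t=1}^HL_{t-1}$. Since
$\log V_i(t-1)=\log(t\lowu_i)-\log r_{i,t}$, we obtain
\[
H\,\Ex[L_H]\ge\sum_iB_i\sum_{t=1}^H\Ex\big[\psi(r_{i,t})+1+\log(t\lowu_i)\big].
\]
The bound $H!\ge(H/e)^H$ gives $\sum_{t\le H}(1+\log t)\ge H\log H$. Thus
\[
\Ex\Big[\sum_iB_i\Big(\log\rho_i+\frac1H\sum_{t=1}^H\psi(r_{i,t})\Big)\Big]\le0 .
\]
It remains to show that $\frac1H\sum_t\psi(r_{i,t})\ge\log_+(\rho_i/4)$. This is
clear if $\rho_i\le4$. Otherwise, as $V_i$ is nondecreasing,
$r_{i,t}\ge\rho_i/2>1$ for all $t\ge H/2$. The average is then at least
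$\psi(\rho_i/2)/2$. Finally, $\psi(x)/2-\log(x/2)$ is minimized at $x=3$, where
it equals $1-\frac32\log3+\log2>0$. Taking $x=\rho_i/2$ completes the proof.
\end{proof}

\end{document}
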